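# Solving Constrained Distributionally Robust Problems at the Cost of Checking a Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributionally robust feasibility (DRF) problems with $m$ convex constraints, each a worst-case expectation over $n$ scenarios. For $\chi^2$-divergence sets, the main theorem of Im and Grigas (2023) leads to $\tilde O(m\epsilon^{-4})$ scenario evaluations. Under the same assumptions, we reduce this to
$$\tilde O\Big(\sum_{i=1}^m\min\{s_i^{-2},\ n+s_i^{-1}\}+\epsilon^{-2}\Big),$$
where the $s_i$ are the unknown slacks of the most favorable $\epsilon$-solution. When $n\ge1/\epsilon$, the sum is the cost of merely checking that solution. We show that this cost is necessary whatever the geometry of the constraints, and that the threshold $1/\epsilon$ is sharp. For arbitrary ambiguity sets, a second method has leading term $n\sum_i s_i^{-2/3}$, which is optimal up to subpolynomial factors. All bounds are dimension-free and require no smoothness.

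**Key words:** distributionally robust optimization, query complexity, control variates, barrier methods

## 1. Introduction

Fairness requirements and risk limits often enter a model as expectation constraints that must hold for every distribution near the observed data. With $n$ scenarios per constraint, this gives the DRF problem of finding $x\in X$ such that
$$f_i(x):=\max_{p\in\mathcal P^i}p^\top\mathbf F^i(x)\le0\quad\text{for all }i\in[m].\tag{1}$$
Here $\mathbf F^i=(F^i_1,\dots,F^i_n)$ has convex, bounded, Lipschitz components. A *query* returns the value and a subgradient of one component at one point.

Im and Grigas (2023, Theorem 5) solve (1) to accuracy $\epsilon$ in $\tilde O(\epsilon^{-2})$ iterations when the $\mathcal P^i$ are $\chi^2$-divergence sets. Each iteration estimates every constraint to accuracy of order $\epsilon$, so the worst-case total is $\tilde O(m\epsilon^{-4})$ queries.

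Checking a given solution is far cheaper. A constraint with slack $s$ can be confirmed from about $s^{-2}$ samples, or by reading all $n$ of its scenarios. This paper shows that finding a solution need not cost much more. We make four contributions.

1. We give a meta-algorithm that learns how accurately each constraint must be treated (Theorem 1).
2. For $\chi^2$-divergence sets, we prove the bound in the abstract (Theorem 2). The main idea is that minimizing a barrier also produces affine models of the scenario functions that are accurate, in a weighted sense, over the whole nearly feasible region. They serve as control variates even though the functions are nonsmooth.
3. For arbitrary ambiguity sets, we construct a stochastic subgradient method whose queries cluster at all scales at once. It charges a constraint with slack $s$ about $ns^{-2/3}$ queries (Theorem 3).
4. We prove lower bounds for both methods (Theorems 4 and 5).

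### 1.1. Related Work

Im and Grigas build on the framework of Ho-Nguyen and Kılınç-Karzan (2018) and the bandit method of Namkoong and Duchi (2016). Levy et al. (2020) obtain bounds independent of $n$ for a single robust objective.

When each $\mathcal P^i$ is a singleton, minimizing $\max_if_i$ is group DRO, and bisection reduces it to (1). Its minimax sample complexity is $\tilde\Theta(m\epsilon^{-2})$ (Nemirovski et al. 2009, Soma et al. 2022, Zhang et al. 2023). For finite data and Euclidean domains, Carmon and Hausler (2022) use $\tilde O(mn\epsilon^{-2/3}+\epsilon^{-2})$ queries. Yu et al. (2024) apply variance reduction to smooth losses.

The closest instance-dependent result is that of Nguyen et al. (2024). They assume that at *every* point at most $k$ groups exceed the rest by a gap $\lambda$. They obtain $\tilde O(md\lambda^{-2}+k\epsilon^{-2})$ samples in dimension $d$, and a dimension-free variant with first term $m\sqrt k/(\lambda^3\epsilon)$. Our bound needs gaps at only one point. It replaces their first term by $m\lambda^{-2}$, and their charge of $\epsilon^{-2}$ per binding constraint by $\min\{\epsilon^{-2},n+\epsilon^{-1}\}$. Gap-dependent sampling has also been studied for linear programs (Zheng et al. 2018) and matrix games (Maiti et al. 2023).

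Several of our tools are borrowed. We use inverse barriers (Fiacco and McCormick 1968), dual averaging (Nesterov 2009), the Prod update (Cesa-Bianchi et al. 2007) and auxiliary iterates (Nemirovski et al. 2009). Zhang et al. (2023) rescale groups according to given sampling budgets. Stored minorants and control variates are familiar from smooth finite sums (Johnson and Zhang 2013, Mairal 2015).

Our second method builds on ball acceleration (Carmon et al. 2021), and in particular on the subproblem oracle of Carmon et al. (2024). It also uses contracted objectives (Doikov and Nesterov 2020), queries at running averages (Cutkosky 2019) and rejection sampling (Asi et al. 2021). The lower bounds adapt the change of measure in Kaufmann et al. (2016) and the hidden chain of Carmon et al. (2021).

### 1.2. Notation

We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. The all-ones vector is $\mathbf 1$, the $r$-th unit vector is $\mathbf e_r$, and the simplex is $\Delta_n$. The dual of $\|\cdot\|$ is $\|\cdot\|_*$. The symbol $\nabla$ denotes the subgradient returned by a query. Expectation given the history before step $t$ is $\mathbb E_t$, and $\tilde O$ hides logarithmic factors.

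## 2. Slack-Adaptive Meta-Algorithm for DRF

This section reduces (1) to logarithmically many convex problems, each solved to constant accuracy. All proofs are in the appendices.

### 2.1. Slacks and Their Cost

**Assumption 1 (Mirror Descent Setup).**

- The set $X$ is convex and compact, and $\psi:X\to[0,1]$ is continuous and 1-strongly convex with minimum $0$.
- Each $F^i_r$ is convex, with $|F^i_r|\le1$ and $\|\nabla F^i_r\|_*\le1$ on $X$.
- Each $\mathcal P^i\subset\mathbb R^n_+$ is nonempty, convex and compact, and $\mathbf 1^\top p\le3$ on it.

This is the setting of Im and Grigas after rescaling. With their value bound $M$, Lipschitz constant $G$ and Bregman diameter $D_x$, function values are measured in units of $\max\{M,G\sqrt{D_x}\}$. The diameter of $X$ is then below $3$. We write $z(\theta)=\arg\max_{x\in X}\{\langle\theta,x\rangle-\psi(x)\}$.

Fix $\epsilon,\nu\in(0,1)$. To *solve* (1) is to return $x$ with $\max_if_i(x)\le\epsilon$, or to declare correctly that (1) is infeasible. Let $x^*$ minimize $\max_if_i$, with value $f^*$. The slacks of a point are
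$$s_i(x)=\epsilon+f^*_+-f_i(x)\le7 .$$

**Definition 1 (Cost Function).** A cost function is a positive, decreasing, convex $C^2$ function $c$ on $(0,\infty)$ with $|c'(s)|\le2c(s)/s$ and $c''(s)\le6c(s)/s^2$. We set
$$H_c=\inf_x\sum_ic(s_i(x)),\qquad H_{\rm ver}=\inf_x\sum_i\min\{n,s_i(x)^{-2}\},$$
where both infima are over points whose slacks are all positive.

The function $s^2c(s)$ is nondecreasing, so $c(s/4)\le16c(s)$. We use the two cost functions
$$c_1(s)=(s+n^{-1/2})^{-2}+s^{-1},\qquad c_2(s)=s^{-2/3}.$$
On $(0,7]$, $c_1(s)$ is within constant factors of $\min\{s^{-2},n+s^{-1}\}$.

### 2.2. The Meta-Algorithm

A *state* consists of a point $\bar x$, a level $u\in(0,4]$ and tolerances $\tau_i\ge u/7$. It is *valid* if $f_i(\bar x)\le u-\tau_i$ for every $i$.

Given a state, put $v=u/2$ and $C=\sum_ic(\tau_i)$. Let $\beta_i$ equal $c$ on $[\tau_i,\infty)$, and continue it to the left by its tangent at $\tau_i$. Define
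$$\Psi(s)=\frac1C\sum_i\beta_i(s_i)+16\max_i\Big(-\frac{s_i}{\tau_i}\Big)_+,\qquad \phi(x)=\Psi\big((v-f_i(x))_{i\in[m]}\big),$$
and let $\phi^*=\min_X\phi$. The function $\Psi$ is convex, nonnegative and nonincreasing in each coordinate. In a valid state $v-f_i(\bar x)\ge-2.5\tau_i$. Together with $|\beta_i'|\le2c(\tau_i)/\tau_i$, this gives
$$\Psi(0)\le3,\qquad\phi^*\le48.\tag{2}$$

**Definition 2 (Successful Phase).** A phase solver returns $y\in X$ and $\bar s\in\mathbb R^m$. The phase is successful if
$$f_i(y)\le v-\bar s_i+\tau_i/4\ \text{ for all }i,\qquad\Psi(\bar s)\le\phi^*+1/32 .$$

**Algorithm 1 (Slack-Adaptive DRF Solver).**

1. Start with any $\bar x\in X$, $u=4$ and all $\tau_i=1$.
2. While $u>\epsilon$, call the phase solver. If $\Psi(\bar s)>4$, return "Infeasible". Otherwise move to the state
$$\bar x^+=\frac{\bar x+y}2,\qquad u^+=\frac{7u}8,\qquad\tau_i^+=\frac{\tau_i+(\bar s_i)_+}4+\frac u8 .$$
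3. Return $\bar x$.

**Theorem 1.** If every phase started from a valid state is successful, then Algorithm 1 solves (1) in at most $1+8\ln(4/\epsilon)$ phases. Every state is valid and satisfies $C=O(H_c)$. Consecutive states satisfy $C^+\le16C$.

It remains to carry out a phase with roughly $C+\epsilon^{-2}$ queries.

## 3. Tangent Tables and Nested Averaging for DRF

### 3.1. Mirror Descent with Tangent Tables

In Sections 3.1 and 3.2 we take $c=c_1$ and assume
$$\mathcal P^i\subseteq\mathcal P_{\delta,n,\rho}=\{p:\ p\ge(\delta/n)\mathbf 1,\ \|np-\mathbf 1\|_2^2\le2\rho\},\qquad\rho\in[0,1],\ \delta\in[0,1).\tag{3}$$
This includes the sets of Im and Grigas and the normalized $\chi^2$ ball. Every coordinate satisfies $np_r\le3$.

Let $\eta>0$ be a sufficiently small absolute constant, and put
$$L=\ln\frac m{\eta\epsilon\nu},\quad B=\frac{L^2}{\eta^2},\quad T=\Big\lceil\frac B{\epsilon^2}\Big\rceil,\quad\Gamma=\frac{400}\epsilon,\quad a=\frac L{\eta T},\quad N_t=\eta T+t .$$

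Call constraint $i$ *tight* if $\tau_i<n^{-1/2}$. No constraint is tight in the first phase. For a tight constraint, the control variate $\mathbf Q^i$ is the table $\boldsymbol\ell^i$ of affine minorants of $\mathbf F^i$ built in the preceding phase. For the other constraints, $\mathbf Q^i=0$.

**Algorithm 2 (Phase Solver with Tangent Tables).** Start with $S_0=R_0=\sigma_0=0\in\mathbb R^m$ and any $p^i_1\in\mathcal P^i$. For $t=1,\dots,T$:

1. Set $x_t=z\big(-\frac1{\Gamma\sqrt T}\sum_{k<t}\hat g_k\big)$ and
$$W_{t,i}=\prod_{k<t}\Big(1-\frac{a\hat s_{k,i}}{\tau_i}\Big),\quad q_{t,i}=\frac{W_{t,i}}{1+\sum_jW_{t,j}},\quad\lambda_{t,i}=\frac{|\beta_i'(\sigma_{t-1,i})|}C+\frac{16q_{t,i}}{\tau_i}.$$
2. Choose the pair $(i,r)$ with probability $\lambda_{t,i}p^i_{t,r}/\Gamma$ and set $\hat g_t=\Gamma\nabla F^i_r(x_t)$. With the remaining probability, set $\hat g_t=0$.
3. For each $i$, draw $r\in[n]$ uniformly. With probability
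$$\pi_{t,i}=\min\Big\{1,\frac{B(\tau_i+R_{t-1,i})}{T\tau_i^2}\Big\},$$
make a query and set $e_{t,i}=(F^i_r(x_t)-Q^i_r(x_t))/\pi_{t,i}$. Otherwise set $e_{t,i}=0$. Put
$$\hat{\mathbf F}^i_t=\mathbf Q^i(x_t)+ne_{t,i}\mathbf e_r,\qquad\hat s_{t,i}=v-(p^i_t)^\top\hat{\mathbf F}^i_t .$$
4. Set $S_t=S_{t-1}+\hat s_t$, $\sigma_t=S_t/N_t$ and $R_{t,i}=R_{t-1,i}+|e_{t,i}|/T$. Let $p^i_{t+1}$ be the Euclidean projection of $p^i_t+\hat{\mathbf F}^i_t/(\eta n^2T\tau_i)$ onto $\mathcal P^i$.

With $Z=\sum_{t=0}^{T-1}N_t$, return
$$\bar s=\frac1Z\sum_{t=0}^{T-1}S_t,\qquad y=\frac1Z\sum_{t=0}^{T-1}\Big(\eta T\bar x+\sum_{k\le t}x_k\Big).$$

Appendix B.2 shows that the $W_{t,i}$ are positive. Hence $\sum_i\lambda_{t,i}\tau_i\le18$ and $\sum_i\lambda_{t,i}\le126/u$, so the probabilities in Step 2 sum to at most one.

*The next table.* Let $A^i_{t,r}(x)=F^i_r(x_t)+\langle\nabla F^i_r(x_t),x-x_t\rangle$ be the tangent at $x_t$, and let $\mu_{i,r}=\frac1T\sum_t\lambda_{t,i}p^i_{t,r}$. Draw $k_{i,r}=\lceil T\mu_{i,r}/\Gamma\rceil$ independent times $t$ with probabilities proportional to $\lambda_{t,i}p^i_{t,r}$. Let $\ell^i_r$ be the average of the corresponding tangents. If $\mu_{i,r}=0$, take $\ell^i_r=A^i_{1,r}$.

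This defines a table for every $i$. We query its entries only if $i$ is tight in the next state.

**Proposition 1.** From a valid state, with probability $1-O(me^{-L})$, Algorithm 2 is successful and
$$\max_{p\in\mathcal P^i}\frac1T\sum_tp^\top\mathbf F^i(x_t)\le v+O(\tau_i)\quad\text{for all }i.\tag{4}$$

Step 3 samples a constraint more often when its residual $\mathbf F^i-\mathbf Q^i$ has been large. The next lemma shows that the residuals are small along any sequence that is nearly feasible on average.

**Lemma 1 (Accuracy of the Table).** From a valid state, the following holds with probability $1-O(me^{-L})$. Suppose Algorithm 1 moves to a new state, $K\ge1$, and $x'_1,\dots,x'_T\in X$ are any points with
$$\max_{p\in\mathcal P^i}\frac1T\sum_tp^\top\mathbf F^i(x'_t)\le v+K\tau_i^+\quad\text{for all }i.$$
Then, with $\kappa=\min\{1/\delta,\ 1+1/(n\epsilon)\}$,
$$\sum_i\frac1{(\tau_i^+)^2}\cdot\frac1{nT}\sum_{t,r}\big(F^i_r(x'_t)-\ell^i_r(x'_t)\big)=O(K\kappa C).$$

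### 3.2. Meta-Algorithm under $\chi^2$-Divergence Sets

These results combine to give our main theorem.

**Theorem 2.** Under Assumption 1 and (3), with probability at least $1-\nu$, Algorithms 1 and 2 solve (1) using
$$O\Big(\ln\frac4\epsilon\cdot\ln^2\frac{2m}{\epsilon\nu}\cdot\big(\kappa H_{c_1}+\epsilon^{-2}\big)\Big)$$
queries. If $n\ge1/\epsilon$, this is $\tilde O(H_{\rm ver}+\epsilon^{-2})$, uniformly in $\delta$. The algorithms need no knowledge of the slacks.

**Remark 1 (Scalability).** Since $H_{c_1}\le mc_1(\epsilon)$, the bound for fixed $\delta>0$ is at most
$$\tilde O\big(m\min\{\epsilon^{-2},n+\epsilon^{-1}\}+\epsilon^{-2}\big).$$
For $n\ge1/\epsilon$, polylogarithmically many passes over the data therefore suffice, plus $\tilde O(\epsilon^{-2})$ queries.

The count can be far below one pass. Take $n=\epsilon^{-1}$ and $m=\epsilon^{-2}$. Suppose that $\epsilon^{-1}$ constraints bind at some solution and the others have constant slack there. Ignoring logarithms, the costs are as follows.

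| Method or benchmark | Queries |
|---|---|
| Im and Grigas | $\epsilon^{-6}$ |
| Minimax sampling bound, $m\epsilon^{-2}$ | $\epsilon^{-4}$ |
| Carmon and Hausler ($\rho=0$) | $\epsilon^{-11/3}$ |
| One pass over the data | $\epsilon^{-3}$ |
| $\epsilon^{-2}$ samples per binding constraint | $\epsilon^{-3}$ |
| Theorem 2 | $\epsilon^{-2}$ |

**Remark 2 (Scope).** Theorem 2 counts queries, and its constants are not optimized. Evaluating the stored affine functions and projecting onto $\mathcal P^i$ require further arithmetic, which the bound does not cover. The output is a solution or a verdict of infeasibility. We do not claim a primal-dual pair with small saddle point gap.

### 3.3. Nested Averaging

Uniform samples need not estimate the worst case over an arbitrary ambiguity set. In that setting we evaluate constraints exactly, and arrange the query points so that old values remain useful for a long time.

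**Algorithm 3 ($\mathrm{Nest}_j(h,\theta)$).** The input is a convex function $h$ on $X$ and a dual vector $\theta$. An integer $b\ge4$ is fixed.

- If $j=0$, obtain a stochastic subgradient $\hat g$ of $h$ at $z(\theta)$ and return $(z(\theta),\theta-\hat g)$.
- If $j\ge1$, set $\theta_0=\theta$. For $k=1,\dots,b$, let
$$h_k(z)=\frac{2k}b\,h\Big(\frac{(k-1)x_{k-1}+z}k\Big),\quad(\bar z_k,\theta_k)=\mathrm{Nest}_{j-1}(h_k,\theta_{k-1}),\quad x_k=\frac1k\sum_{l\le k}\bar z_l .$$
Return $\bar z=\sum_{k=1}^b\frac{2k}{b(b+1)}x_k$ and $\theta^+=\frac1{b+1}\sum_{k=0}^b\theta_k$.

A stochastic subgradient of $h_k$ is obtained as $2/b$ times one of $h$ at the displayed argument.

**Proposition 2.** Let $\varphi$ be convex on $X$, with an oracle that returns conditionally unbiased subgradients of dual norm at most $\Gamma$. Let $\Gamma,L\ge1$ and
$$N=2^{23}\Gamma^2L,\qquad J=\lceil\sqrt{\ln N}\rceil,\qquad b=4\lceil N^{1/J}\rceil.$$
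Then $\mathrm{Nest}_J(128\varphi,0)$ calls the oracle at $b^J\le8^JN$ points $y_1,y_2,\dots$. With probability at least $1-e^{-L}$, its output satisfies $\varphi(\bar z)\le\min_X\varphi+1/64$ and
$$\sum_t\|y_{t+1}-y_t\|^{2/3}\le\exp\big(O(\sqrt{\ln N}\,\ln\ln N)\big)=N^{o(1)}.\tag{5}$$

### 3.4. Meta-Algorithm under Arbitrary Ambiguity Sets

By (5), a value that must stay accurate to within $\tau$ needs about $\tau^{-2/3}$ refreshes. This holds for all $\tau$ simultaneously.

**Theorem 3.** Under Assumption 1, there is a phase solver for $c=c_2$ such that, with probability at least $1-\nu$, Algorithm 1 solves (1) using
$$O_\alpha\Big(\epsilon^{-\alpha}\ln^2\frac{2m}{\epsilon\nu}\cdot n\big(H_{c_2}+\epsilon^{-2}\big)\Big)$$
queries, for every fixed $\alpha>0$.

## 4. Lower Bounds

Call a randomized algorithm *reliable* if it solves every instance with probability at least $0.99$. Our first bound applies to any prescribed system of constraints.

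**Theorem 4.** Let $n\ge256$ and $\epsilon\le1/4$. Let all $\mathcal P^i$ equal one permutation-invariant set $\mathcal P$ satisfying (3). Let $g_1,\dots,g_m:X\to[-\frac14,\frac14]$ be convex with $\|\nabla g_i\|_*\le1$, and suppose that the system $g_i\le0$ is feasible.

For every reliable algorithm, there is an instance with each $f_i(x)$ between $\frac12g_i(x)$ and $\frac32g_i(x)$ on which the algorithm makes $\Omega(H_{\rm ver})$ queries in expectation. If $\mathcal P\subseteq\Delta_n$, then $f_i=g_i$.

An additive $\epsilon^{-2}$ is needed in the worst case even for one constraint (Nemirovski and Yudin 1983). Thus both terms of Theorem 2 are optimal up to logarithms when $n\ge1/\epsilon$.

**Theorem 5.** Suppose that $mn\ge2$ and $\mathcal P^i\subseteq\Delta_n$, and that for each $i,r$ some $p\in\mathcal P^i$ has $p_r\ge w$. Let $\epsilon\le s\le w/16$, and let $X$ be a Euclidean unit ball of sufficiently large dimension. Every reliable algorithm makes $\Omega(mn(w/s)^{2/3})$ queries in expectation on some instance that has a point with all $f_i=-s$.

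**Remark 3 (Sharpness).** For the normalized $\chi^2$ ball, take $w=1/n$ and $s=\epsilon$. The bound $mn(n\epsilon)^{-2/3}$ exceeds $mn\ge H_{\rm ver}$ when $n\ll1/\epsilon$. The threshold in Theorem 2 therefore cannot be lowered by a polynomial factor.

For $\mathcal P^i=\Delta_n$ with $n\ge2$, take $w=1$ and any $s_1,\dots,s_m\in[\epsilon,1/16]$. Apply Theorem 5 to the dyadic class of slacks that contributes most to $\sum_is_i^{-2/3}$, and set the other constraints to $-1$. The instance has $H_{c_2}\le\sum_is_i^{-2/3}$ and requires $\Omega(n\sum_is_i^{-2/3}/\ln(1/\epsilon))$ queries. This matches the first term of Theorem 3 for every such slack profile.

## 5. Conclusion

For $\chi^2$-divergence sets with $n\ge1/\epsilon$, solving a DRF problem costs, up to logarithms, as many queries as checking its most favorable solution and running one subgradient method. Two gaps remain. For $\chi^2$-divergence sets with $1\ll n\ll1/\epsilon$, our upper and lower bounds do not match. We also do not know whether the additive $n\epsilon^{-2}$ in Theorem 3 can be reduced to $\epsilon^{-2}$.

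## Appendix A. Additional Results

Let $\psi^*(\theta)=\max_{x\in X}\{\langle\theta,x\rangle-\psi(x)\}$. Strong convexity of $\psi$ gives the standard inequalities
$$\tfrac12\|z(\theta')-z(\theta)\|^2\le\psi^*(\theta')-\psi^*(\theta)-\langle\theta'-\theta,z(\theta)\rangle\le\tfrac12\|\theta'-\theta\|_*^2.\tag{6}$$
Summing the upper bound shows that the points $z_k=z(\gamma\sum_{l<k}g_l)$ satisfy, for all $t$ and $x\in X$,
$$\sum_{k\le t}\langle g_k,x-z_k\rangle\le\frac1\gamma+\frac\gamma2\sum_{k\le t}\|g_k\|_*^2.\tag{7}$$

We also need two standard concentration bounds.

**Lemma 2.** Let $L\ge1$.

(a) Let $\gamma>0$, and let $\xi_k$ be adapted with $|\gamma\xi_k|\le1/2$. With probability at least $1-2e^{-L}$, for all $t$,
$$\Big|\sum_{k\le t}(\xi_k-\mathbb E_k\xi_k)\Big|\le\gamma\sum_{k\le t}\xi_k^2+\frac L\gamma .$$

(b) Let $\zeta_k$ be finitely many adapted random affine functions with $\mathbb E_k\zeta_k=0$. Suppose $\sup_X|\zeta_k|\le a_k$ and $\|\nabla\zeta_k\|_*\le a_k$ for constants $a_k$. With probability at least $1-e^{-L}$,
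$$\max_{t,x}\sum_{k\le t}\zeta_k(x)\le3\Big(L\sum_ka_k^2\Big)^{1/2}.$$

*Proof.* For (a), the inequality $e^{y-y^2}\le1+y$ on $|y|\le1/2$ gives $\mathbb E_ke^{\pm\gamma\xi_k-\gamma^2\xi_k^2}\le e^{\pm\gamma\mathbb E_k\xi_k}$. Apply Ville's inequality to the two resulting supermartingales.

For (b), use (7) with $g_k=\nabla\zeta_k$ and $\gamma=(2/\sum a_k^2)^{1/2}$. This gives $\sum_{k\le t}\zeta_k(x)\le\sum_{k\le t}\zeta_k(z_k)+(2\sum a_k^2)^{1/2}$. The $z_k$ are predictable, so the maximal Azuma inequality bounds the remaining sum by $(2L\sum a_k^2)^{1/2}$. ∎

## Appendix B. Proofs for Sections 2 and 3

### B.1. Proof for Theorem 1

The first state is valid because $|f_i|\le3$. If (1) is feasible, then $\phi^*\le\Psi(0)\le3$. A verdict of infeasibility is therefore correct.

If $\Psi(\bar s)\le4$, then $\bar s_i\ge(\bar s_i)_+-\tau_i/4$. By convexity,
$$f_i(\bar x^+)\le\tfrac34u-\tfrac12\big(\tfrac34\tau_i+\bar s_i\big)\le\tfrac34u-\tfrac14\big(\tau_i+(\bar s_i)_+\big)=u^+-\tau_i^+ .$$
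Also $\tau_i^+\ge u^+/7$. So all states are valid, and a returned point is $\epsilon$-feasible. The number of phases follows from $u^+=7u/8$.

Next, $c(\tau_i^+)\le16c(\tau_i+(\bar s_i)_+)\le16\min\{c(\tau_i),\beta_i(\bar s_i)\}$. Hence
$$C^+\le16C,\qquad C^+\le16C\Psi(\bar s)\le16C\phi^*+C/2 .$$

Suppose $u\ge4f^*_+$, so that $v-f^*_+\ge u/4\ge\epsilon/4$. Let $x$ have positive slacks, and put $x'=\frac14x+\frac34x^*$. Then $v-f_i(x')\ge s_i(x)/4$. Since $\beta_i\le c$ on $(0,\infty)$, we obtain $C\phi^*\le16H_c$, and so $C^+\le C/2+256H_c$.

Initially $C=mc(1)\le49H_c$. Thus $C\le512H_c$ up to and including the first state with $u<4f^*_+$. Valid states have $u>f^*$, and $(7/8)^{11}<1/4$, so at most eleven updates follow. Each multiplies $C$ by at most $16$. ∎

### B.2. Proof for Proposition 1

In B.2 and B.3, the constants in $O(\cdot)$ do not depend on $\eta$. We omit the index $i$ when discussing one constraint. Let $\check s_t=\mathbb E_t\hat s_t$, and note that $\mathbb E_t\hat{\mathbf F}_t=\mathbf F(x_t)$.

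**Step 1: The noise.** The entries of $\mathbf Q$ lie in $[-4,1]$ on $X$, so $|e_t|\le5/\pi_t$. Since $\tau\ge\epsilon/7$, we have $T\tau/B\ge1/7$ and $T\tau^2/B\ge1/49$. Hence $|e_t|\le35T\tau/B$, and $R_t-R_{t-1}\le\tau$ for small $\eta$.

If $\pi_t=1$, then $e_t^2\le25$. Otherwise,
$$e_t^2\le\frac{5|e_t|}{\pi_t}=\frac{5T^2\tau^2}B\cdot\frac{R_t-R_{t-1}}{\tau+R_{t-1}}\le\frac{10T^2\tau^2}B\ln\frac{\tau+R_t}{\tau+R_{t-1}} .$$
The logarithms sum to at most $\ln(1+T)=O(L)$. On every sample path, $w_t=1+|e_t|$ therefore satisfies
$$\max_tw_t=O(\eta^2T\tau/L^2),\qquad\sum_tw_t^2=O(\eta^2T^2\tau^2/L).\tag{8}$$

We have $|\hat s_t|=O(w_t)$ and $\|\hat{\mathbf F}_t\|_2\le4nw_t$. Also $|p^\top\hat{\mathbf F}_t|=O(w_t)$ for all $p\in\mathcal P$. In particular $a|\hat s_t|/\tau\le1/2$ for small $\eta$, so the weights $W_t$ are positive.

For any adapted sequence with $|\xi_t|=O(w_t)$, apply Lemma 2(a) with $\gamma=a/\tau$. By (8), with probability at least $1-2e^{-L}$,
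$$\max_t\Big|\sum_{k\le t}(\xi_k-\mathbb E_k\xi_k)\Big|=O(\eta T\tau).\tag{9}$$
We use this a constant number of times per constraint.

**Step 2: The distributions.** The Euclidean diameter of $\mathcal P$ is at most $\sqrt8/n$. Projected gradient ascent with step $\gamma=1/(\eta n^2T\tau)$ gives, for all $t$ and $p\in\mathcal P$,
$$\sum_{k\le t}(p-p_k)^\top\hat{\mathbf F}_k\le\frac4{n^2\gamma}+\frac\gamma2\sum_k\|\hat{\mathbf F}_k\|_2^2=O(\eta T\tau).$$

For the analysis only, run the same method on the vectors $\mathbf F(x_k)-\hat{\mathbf F}_k$. Its iterates $\tilde p_k$ are predictable and satisfy
$$\sum_{k\le t}(p-\tilde p_k)^\top(\mathbf F(x_k)-\hat{\mathbf F}_k)\le O(\eta T\tau).$$
Add the two bounds and apply (9) to $\tilde p_k^\top\hat{\mathbf F}_k$. For all $t$ and $p\in\mathcal P$,
$$\sum_{k\le t}p^\top\mathbf F(x_k)\le tv-S_t+O(\eta T\tau).\tag{10}$$

**Step 3: The maximum.** Put $W_t^\Sigma=1+\sum_iW_{t,i}$. Then
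$$\mathbb E_tW^\Sigma_{t+1}=W^\Sigma_t\Big(1-a\sum_i\frac{q_{t,i}\check s_{t,i}}{\tau_i}\Big)\le W^\Sigma_t\exp\Big(-a\sum_i\frac{q_{t,i}\check s_{t,i}}{\tau_i}\Big).$$
By Ville's inequality, with probability at least $1-e^{-L}$, for all $t$,
$$\ln W^\Sigma_{t+1}\le\ln(m+1)+L-a\sum_{k\le t}\sum_i\frac{q_{k,i}\check s_{k,i}}{\tau_i} .$$
The left side is nonnegative. For each $i$, it is also at least $-aS_{t,i}/\tau_i-a^2\sum_k\hat s_{k,i}^2/\tau_i^2$. Dividing by $a$ and using (8),
$$\max_i\Big(-\frac{S_{t,i}}{\tau_i}\Big)_+\le-\sum_{k\le t}\sum_i\frac{q_{k,i}\check s_{k,i}}{\tau_i}+O(\eta T).\tag{11}$$

**Step 4: The barrier.** Let $\beta^{(k)}$ be the tangent to $\beta$ at $\sigma_{k-1}$. The derivative $\beta'$ is $6c(\tau)/\tau^2$-Lipschitz, and $\sigma_k-\sigma_{k-1}=(\hat s_k-\sigma_{k-1})/N_k$. Therefore
$$N_k\beta(\sigma_k)\le N_{k-1}\beta(\sigma_{k-1})+\beta^{(k)}(\hat s_k)+\frac{3c(\tau)}{\tau^2N_k}(\hat s_k-\sigma_{k-1})^2 .$$

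Hardy's inequality gives $\sum_k\sigma_k^2\le4\sum_k\hat s_k^2$. Since $N_k\ge\eta T$, the quadratic terms sum to $O(\eta Tc(\tau))$ by (8). The initial term is $N_0\beta(0)\le3\eta Tc(\tau)$. Applying (9) to $\tau\beta'(\sigma_{k-1})\hat s_k/c(\tau)$ yields
$$N_t\beta(\sigma_t)\le\sum_{k\le t}\beta^{(k)}(\check s_k)+O(\eta Tc(\tau)).\tag{12}$$

Define the affine function
$$\Psi_k(s)=\frac1C\sum_i\beta_i^{(k)}(s_i)-16\sum_i\frac{q_{k,i}s_i}{\tau_i}=\Psi_k(0)-\lambda_k^\top s .$$
It is a minorant of $\Psi$. Combining (11) and (12),
$$N_t\Psi(\sigma_t)\le\sum_{k\le t}\Psi_k(\check s_k)+O(\eta T).$$

**Step 5: The decisions.** Let $g_k=\mathbb E_k\hat g_k=\sum_{i,r}\lambda_{k,i}p^i_{k,r}\nabla F^i_r(x_k)$. Apply (7) to $-\hat g_k$, and Lemma 2(b) to $\langle g_k-\hat g_k,x_k-x\rangle$. With probability at least $1-e^{-L}$, for all $t$ and $x$,
$$\sum_{k\le t}\langle g_k,x_k-x\rangle\le O(\Gamma\sqrt{TL})=O(\eta T).$$
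Writing $\mathbf A^i_k=(A^i_{k,r})_r$, we conclude that for all $0\le t\le T$ and $x\in X$,
$$N_t\Psi(\sigma_t)\le\sum_{k\le t}\Big[\Psi_k(0)+\sum_i\lambda_{k,i}\big((p^i_k)^\top\mathbf A^i_k(x)-v\big)\Big]+O(\eta T).\tag{13}$$

**Step 6: The output.** Each bracket in (13) is at most $\phi(x)$, because $(p^i_k)^\top\mathbf A^i_k(x)\le f_i(x)$. Hence $N_t\Psi(\sigma_t)\le N_t\phi^*+O(\eta T)$.

At $t=T$, this and (2) give $S_{T,i}\ge-O(T\tau_i)$. Then (10) proves (4).

Since $Z\ge T^2/2$, summing over $t<T$ gives
$$\Psi(\bar s)\le\sum_{t=0}^{T-1}\frac{N_t}Z\Psi(\sigma_t)\le\phi^*+O(\eta).\tag{14}$$
Finally, convexity, (10) and $f_i(\bar x)\le v+2.5\tau_i$ give $f_i(y)\le v-\bar s_i+O(\eta\tau_i)$. For small $\eta$, the phase is successful. ∎

### B.3. Proof for Lemma 1

Work on the events of B.2. Put $\Lambda_i=\frac1T\sum_t\lambda_{t,i}>0$ and $\bar p^i_r=\mu_{i,r}/\Lambda_i$. Then $\bar p^i\in\mathcal P^i$.

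**Step 1: A global bound on the table.** Condition on the run. The function $\sum_{i,r}\mu_{i,r}\ell^i_r$ has mean $\frac1T\sum_{t,i}\lambda_{t,i}(p^i_t)^\top\mathbf A^i_t$. It is a weighted sum of independent tangents, each with bounded values and gradient. The squared weights total
$$\sum_{\mu_{i,r}>0}\frac{\mu_{i,r}^2}{k_{i,r}}\le\frac\Gamma T\sum_{i,r}\mu_{i,r}\le\frac{\Gamma^2}T .$$
By Lemma 2(b), with probability at least $1-e^{-L}$, the function falls below its mean by at most $O(\eta)$, uniformly on $X$.

Now use (13) at $t=T$, with $\Psi\ge0$ and $\Psi_k(0)\le3$. For small $\eta$,
$$\sum_i\Lambda_i\big(v-(\bar p^i)^\top\boldsymbol\ell^i(x)\big)\le4\quad\text{for every }x\in X.\tag{15}$$

**Step 2: An upper bound on the multipliers.** The new state is valid, so $(\bar p^i)^\top\boldsymbol\ell^i(\bar x^+)\le u^+-\tau_i^+$. Substituting $\bar x^+$ in (15),
$$\sum_i\Lambda_i\tau_i^+\le4+\frac{3u}8\sum_i\Lambda_i\le52.\tag{16}$$

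**Step 3: A lower bound on every multiplier.** Since $|c_1'(s)|\ge s^{-2}$, we have $|\beta_i'(\sigma)|\ge(\tau_i+\sigma_+)^{-2}$. The weights $\omega_t=N_t/Z$, for $0\le t<T$, are at most $4/T$. By (14) and (2),
$$\sum_t\omega_t(\sigma_{t,i})_+\le\bar s_i+\frac{\tau_i}{16}\sum_t\omega_t\Psi(\sigma_t)\le\bar s_i+4\tau_i .$$
Jensen's inequality then gives
$$\Lambda_i\ge\frac1{4C}\big(5\tau_i+(\bar s_i)_+\big)^{-2}\ge\frac1{1600\,C(\tau_i^+)^2}.\tag{17}$$

**Step 4: The residuals.** Let $\mathbf d^i=\frac1T\sum_t(\mathbf F^i-\boldsymbol\ell^i)(x'_t)\in[0,5]^n$. The hypothesis, (15) and (16) give
$$\sum_i\Lambda_i(\bar p^i)^\top\mathbf d^i\le52K+4 .$$
By (17), $\sum_i(\bar p^i)^\top\mathbf d^i/(\tau_i^+)^2=O(KC)$.

If $\delta>0$, then $\mathbf 1^\top\mathbf d^i/n\le(\bar p^i)^\top\mathbf d^i/\delta$. This proves the bound with $1/\delta$.

For any $\delta$, (3) allows at most eight coordinates with $n\bar p^i_r<1/2$. Hence $\mathbf 1^\top\mathbf d^i/n\le2(\bar p^i)^\top\mathbf d^i+40/n$. Since $\tau_i^+\ge\epsilon/8$ and $\sum_i1/\tau_i^+\le C^+\le16C$, the extra terms contribute $O(C/(n\epsilon))$. ∎

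### B.4. Proof for Theorem 2

Each phase uses $O(m)$ events, each with conditional failure probability $O(e^{-L})$. Over all phases, the failure probability is $O(\eta\nu)\le\nu$. Outside this event, Theorem 1 gives correctness and $C=O(H_{c_1})$ in every state.

We count the queries of one phase. Step 2 uses at most $T$. A tight constraint has $c_1(\tau_i)\ge n/4$, so the next table uses at most $T+4C^+$.

For Step 3, apply Lemma 2(a) with $\gamma=1/2$ to the query indicators. The number of queries is at most
$$2\sum_{t,i}\pi_{t,i}+4L\le2B\sum_i\frac{\tau_i+R_{T,i}}{\tau_i^2}+4L .$$
Applying (9) to $|e_{t,i}|$ gives
$$R_{T,i}\le\frac1{nT}\sum_{t,r}|F^i_r(x_t)-Q^i_r(x_t)|+O(\tau_i).$$

If $i$ is not tight, this average is at most one and $\tau_i^{-2}\le4c_1(\tau_i)$. Such constraints contribute $O(BC)$ queries.

For the tight constraints, apply Lemma 1 of the preceding phase to the current iterates. Its hypothesis holds with $K=O(1)$ by (4), because $v$ decreases between phases. These constraints contribute $O(B\kappa H_{c_1})$ queries. Multiplying by the number of phases proves the first bound.

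Now let $n\ge1/\epsilon$, so that $\kappa\le2$. If $x$ has positive slacks, then $(x+x^*)/2$ has slacks at least $(s_i(x)+\epsilon)/2$. On $[\epsilon/2,7]$ we have $c_1(s)=O(\min\{n,s^{-2}\})$. Hence $H_{c_1}=O(H_{\rm ver})$. ∎

### B.5. Proof for Proposition 2

Let $x^\circ$ minimize $\varphi$. Put $\Phi(\theta)=\psi^*(\theta)-\langle\theta,x^\circ\rangle+\psi(x^\circ)\ge0$ and $\omega_k=(b+1-k)/(b+1)$.

We attach two numbers to each call. At a leaf, where $\hat g$ has conditional mean $g$, set
$$D=0,\qquad E=\langle g-\hat g,z(\theta)-x^\circ\rangle+\tfrac12\|\hat g\|_*^2 .$$
At any other call, let $d=\max_{0\le k\le b}\|z(\theta_k)-z(\theta^+)\|$ and set
$$D=d^2+\sum_k\omega_kD_k,\qquad E=\sum_k\omega_kE_k,$$
where $D_k$ and $E_k$ belong to the $k$-th subcall.

**Step 1: Descent.** We claim that every call satisfies
$$h(\bar z)-h(x^\circ)+\Phi(\theta^+)-\Phi(\theta)\le E-\frac D{2(b+1)}.\tag{18}$$
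At a leaf, this follows from the subgradient inequality and (6).

At any other call, $h_k(\bar z_k)=\frac{2k}bh(x_k)$ and $h_k(x^\circ)\le\frac{2(k-1)}bh(x_{k-1})+\frac2bh(x^\circ)$. Summing (18) over the first $k$ subcalls gives
$$\frac{2k}b\big(h(x_k)-h(x^\circ)\big)+\Phi(\theta_k)-\Phi(\theta)\le\sum_{l\le k}\Big(E_l-\frac{D_l}{2(b+1)}\Big).$$
Average over $k=0,\dots,b$. By convexity, the first term averages to at least $h(\bar z)-h(x^\circ)$. By the lower bound in (6), $\Phi(\theta_k)$ averages to at least $\Phi(\theta^+)+d^2/(2(b+1))$. This proves (18).

At the root, $E$ is a sum of $b^J$ leaf terms with deterministic weights in $[0,1]$. Each leaf gradient has norm at most $\bar g=128(2/b)^J\Gamma$, and $b^J\bar g^2\le2^{-9}/L$. By Azuma's inequality, with probability at least $1-e^{-L}$,
$$E\le6\bar g\sqrt{2b^JL}+b^J\bar g^2/2\le1 .$$
Since $\Phi(0)\le1$, (18) gives $\varphi(\bar z)-\varphi(x^\circ)\le1/64$ and $D\le4(b+1)$ at the root.

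**Step 2: Displacement.** Every call satisfies $\|\bar z-z(\theta)\|^2\le8D$. This is trivial at a leaf. Otherwise $\bar z=\sum_k\frac2b\omega_k\bar z_k$ is a convex combination. By induction, $\|\bar z_k-z(\theta)\|\le\sqrt{8D_k}+2d$. Since $b\ge4$,
$$\|\bar z-z(\theta)\|^2\le8d^2+\frac{32}b\sum_k\omega_kD_k\le8D .$$

**Step 3: Movement.** Assign a sequence of points to each call. A leaf has the single point $z(\theta)$. For any other call, map the sequence of subcall $k$ by $z\mapsto((k-1)x_{k-1}+z)/k$, concatenate the images, and append $\bar z$. Each sequence starts at $z(\theta)$ and ends at $\bar z$. Let $V$ be the sum of the $2/3$ powers of its step lengths.

The sequence has $b$ connecting steps. Their endpoints lie in the convex hull of the points $\bar z_k$ and $z(\theta_k)$. By Step 2 and $D_k\le(b+1)D$, this hull has diameter at most
$$2\big(d+\sqrt{8(b+1)D}\big)\le8\sqrt{bD}.$$
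Therefore $V\le\sum_kk^{-2/3}V_k+4b^{4/3}D^{1/3}$.

Hölder's inequality gives
$$\sum_kk^{-2/3}D_k^{1/3}\le\chi^{2/3}D^{1/3},\qquad\chi:=\sum_kk^{-1}\omega_k^{-1/2}=O(\ln b).$$
By induction, a call of $\mathrm{Nest}_j$ has $V\le4jb^{4/3}\chi^{2j/3}D^{1/3}$.

The oracle points form a subsequence of the root sequence, and $y\mapsto y^{2/3}$ is subadditive. Since $J$ and $\ln b$ are $O(\sqrt{\ln N})$, (5) follows. ∎

### B.6. Proof for Theorem 3

Keep $L$ and $\Gamma$ from Section 3.1, and put $\vartheta=2^{10}\ln(m+1)$. Define
$$\varphi(x)=\frac1C\sum_i\beta_i(v-f_i(x))+\frac{16}\vartheta\ln\Big(1+\sum_ie^{\vartheta(f_i(x)-v)/\tau_i}\Big).$$
This function is convex, and $\phi\le\varphi\le\phi+1/64$. Apply Proposition 2, and return its output $y$ with the exact values $\bar s_i=v-f_i(y)$. On the event of that proposition, the phase is successful.

It remains to implement the oracle. A value and subgradient of $f_i$ cost $n$ queries, and $f_i$ is 3-Lipschitz.

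At a point $x$, draw $i$ with probability $c(\tau_i)/C$. Draw $j\in\{0,\dots,m\}$ with probability proportional to $e^{\vartheta(f_j(x)-v)/\tau_j}$, where index $0$ has weight one. Then
$$\frac{|\beta_i'(v-f_i(x))|}{c(\tau_i)}\nabla f_i(x)+\frac{16}{\tau_j}\nabla f_j(x)$$
is an unbiased subgradient of $\varphi$, with the second term omitted when $j=0$. Its dual norm is at most $54\cdot7/\epsilon\le\Gamma$.

To draw $j$, store a value $\tilde f_j$ for each constraint. Refresh it whenever the oracle point is farther than $\tau_j/(3\vartheta)$ from the point of its last refresh. Propose $j$ using the stored values, evaluate $f_j(x)$, and accept with probability
$$\exp\big(\vartheta(f_j(x)-\tilde f_j)/\tau_j-1\big)\in[e^{-2},1].$$
Accept index $0$ with probability $e^{-1}$. The accepted index has exactly the required law. With probability at least $1-e^{-L}$, the total number of proposals is $O(b^J+L)$.

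By (5) and subadditivity, constraint $j$ is refreshed at most $1+(3\vartheta/\tau_j)^{2/3}N^{o(1)}$ times. Since $\tau_j\le7$, we have $m=O(C)$. A phase therefore uses $O(nN^{o(1)}(\vartheta^{2/3}C+N))$ queries, where $N=O(L/\epsilon^2)$. Theorem 1 and a union bound over the phases complete the proof. ∎

## Appendix C. Proofs for Section 4

### C.1. Proof for Theorem 4

**The instance.** Let $\xi\in\{0,1\}^n$ have $\lfloor n/2\rfloor$ ones, and put $\Theta(y)=\max_{p\in\mathcal P}p^\top(y\mathbf 1+\xi/2)$. Since $|\mathbf 1^\top p-1|\le\sqrt{2/n}$, the slopes of $\Theta$ lie in $[\frac12,\frac32]$. They equal one if $\mathcal P\subseteq\Delta_n$. There is a root $y_0\in[-\frac12,0]$.

Set $F^i_r(x)=g_i(x)+y_0+\xi^i_r/2$, where the $\xi^i$ are independent uniform permutations of $\xi$. Then $f_i=\Theta(g_i+y_0)$ for every realization, and it has the stated relation to $g_i$.

Let $n_i$ be the expected number of queries to constraint $i$. Let $\mathcal E$ be the event that the algorithm returns an $\epsilon$-feasible point $\hat x$, and put $\tilde x=\mathbb E[\hat x\mid\mathcal E]$. We have $\mathbb P(\mathcal E)\ge0.99$.

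Replacing $\mathbf F^i$ by $\mathbf 1$ makes every returned point wrong. So the algorithm ignores constraint $i$ with probability at most $0.02$, and $n_i\ge1/2$.

**A change of measure.** Suppose $n_i\le n/100$, and let $k=\lfloor n/(20\sqrt{n_i})\rfloor$. Then $8\le k\le n/14$. Form an alternative instance by changing $k$ random zeros of $\xi^i$ to ones. By (3), this raises $f_i$ everywhere by at least
$$\frac{k-\sqrt{2k}}{2n}\ge\frac k{4n}.$$

Stop the algorithm if it is about to exceed $n/8$ queries to constraint $i$. On the original instance, this happens with probability at most $0.08$.

Before stopping, the two conditional probabilities that a new entry of $\xi^i$ equals one lie in $[\frac13,\frac23]$ and differ by at most $8k/(7n)$. Each new entry therefore contributes at most $6k^2/n^2$ to the relative entropy of the transcripts. The total is at most $6n_ik^2/n^2\le0.015$. By Pinsker's inequality, the total variation distance is below $0.09$.

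On the alternative instance, it is an error to return a point whose original value $f_i(\hat x)$ exceeds $\epsilon-k/(4n)$. On the original instance, this event thus has probability at most $0.01+0.09+0.08$. By convexity,
$$s_i(\tilde x)\ge0.8\cdot\frac k{4n}\ge\frac1{200\sqrt{n_i}} .$$

**Summation.** All slacks of $\tilde x$ are nonnegative. The point $x'=(\tilde x+x^*)/2$ has positive slacks, at least half as large. For every $i$, we conclude that
$$n_i\ge\min\{n/100,\ (400s_i(x'))^{-2}\}.$$
Hence $\sum_in_i=\Omega(H_{\rm ver})$, and some realization of the permutations attains this bound. ∎

### C.2. Proof for Theorem 5

**The instance.** Let $K=\lfloor(w/(16s))^{2/3}\rfloor\ge1$ and $\gamma=K^{-3/2}/4\ge4s/w$. Choose independent random unit vectors $a_1,\dots,a_K$ supported on disjoint blocks of $d_0$ coordinates, with independent uniform entries $\pm d_0^{-1/2}$. Write $y_j(x)=\langle a_j,x\rangle$ and $y_0(x)=K^{-1/2}$. Define the *links*
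$$h_j(x)=\tfrac12\big(y_{j-1}(x)-y_j(x)-\gamma\big)_+,\qquad j\in[K].$$

Place each link independently in a uniformly random cell $(i,r)$. Let $F^i_r$ be $-s$ plus the maximum of zero and the links in its cell. The oracle returns the gradient of the first maximal positive link, or zero if no link is positive.

All links vanish at $K^{-1/2}\sum_ja_j$, where every $f_i$ equals $-s$. At an $\epsilon$-feasible point, every link is at most $2s/w\le\gamma/2$. Such a point has
$$y_K(x)\ge K^{-1/2}-2K\gamma\ge2\gamma.\tag{19}$$

**An ideal oracle.** Keep a counter $j$, initially one. On each query, increase $j$ for as long as $j\le K$ and link $j$ lies in the queried cell. Then answer using only links $1,\dots,j-1$.

While $j\le l$, the transcript does not depend on $a_l$. By Hoeffding's inequality, a query point or output chosen in that period has $|y_l(x)|\ge\gamma/2$ with probability at most $2e^{-d_0\gamma^2/8}$.

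Put $q=K\lfloor mn/2\rfloor/2$. For large $d_0$, with probability at least $0.99$, none of these events occurs during the first $q$ queries or at an output made by then. On this event, links after $j$ vanish at each query, and link $j$ is absent from the queried cell. The ideal and true oracles therefore agree.

**Counting queries.** When link $j$ becomes current, its cell is uniform and independent of the ideal transcript. It is tested against at most one cell immediately, and against one more per query. With conditional probability at least $1/2$, the counter stays at $j$ for at least $\lfloor mn/2\rfloor$ further queries.

By comparison with a binomial variable, passing all $K$ links takes at least $q$ queries with probability at least $1/2$. On the intersection of the two events, any earlier output has $|y_K|<\gamma/2$ and violates (19). A reliable algorithm thus makes at least $q=\Omega(mn(w/s)^{2/3})$ queries with probability at least $0.48$. Averaging over the random instance proves the theorem. ∎
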